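# Recourse Contracts from Cohort Logs: Lower Bounds and Nearly Matching Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse contract bounds the probability that an advised applicant still fails under a future model. When responses and model updates are logged separately, the sharp bound based on their marginals is the worst-coupling risk. That bound does not use the fact that a whole cohort faces the same model path. We study how far it can be improved when the logs remain unpaired but contain groups of $k$ exchangeable members of a cohort. Our results hold on finite record spaces of any size.

For linear classifiers in fixed dimension $d\ge2$ and a fixed horizon, pairs bound the excess over the independence risk by $O(\rho^{1/(d+1)})$, where $\rho$ is the maximal correlation within a cohort. An example attains this order. With uniform return times and an unrestricted horizon, the worst-case gap between groups of size $k$ and infinite groups is $k^{-1/2-1/(2d)}$, up to one logarithm. In the same setting, every valid certificate based on $N$ groups has worst-case slack of order at least $k^{-1/2}\min\{k,\log N\}^{-1/(2d)}$. These rates follow from bounds for VC classes in terms of the determinant bound of discrepancy theory. For arbitrary return times and a fixed horizon, the upper bound on the gap persists, and its exponent is optimal in the limit of long horizons.

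## 1 Introduction

Advice given to a rejected applicant can fail because the applicant departs from it or because the model changes. *Recourse as a Contract* (Anonymous, 2027; henceforth RAC) observes that these two channels are recorded in separate data sources. Its Theorem 3.1 computes the largest failure probability $J^\uparrow$ compatible with the two marginals. To go below $J^\uparrow$, RAC assumes independence, assumes a mutual-information budget that the data do not identify, or requires a common environment to be recorded in both sources.

The behavioral logs can contain further information. A single model path is shared by many applicants, so it can be aligned with all of their responses only if those responses move together. Such movement is visible whenever the logs say which applicants belonged to the same cohort. This leads to our question: *how much of the coupling gap can be removed by observing $k$ members of each cohort, without ever pairing a response with a model?*

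**Contributions.** (1) For linear classifiers and a fixed horizon, we replace the dependence budget by a correlation that pairs identify, and find the optimal exponent (Theorem 3.2). (2) We prove a floor on the slack of every certificate that uses $N$ groups of size $k$, even with unlimited model history. The hard instances have uniform return times and a horizon that may grow polynomially in $k$ (Theorem 4.1). (3) Under uniform return times, we match this floor up to the VC dimension, logarithms and sampling terms, relative to a benchmark fixed in advance. This determines the identification exponent for linear classifiers (Theorem 4.2 and Corollary 4.3). (4) With arbitrary return times, we show that bounded horizons approach the same exponent (Theorem 5.1).

Moment matching is a standard route to lower bounds (Lepski et al., 1999; Cai & Low, 2011). The matching certificate adapts the truncated-phase idea of Cornelissen et al. (2022) to ordinary samples, and uses the link between determinants and factorizations developed by Matoušek et al. (2020). Theorem 3.2 uses the partition theorem of Matoušek (1992), and Theorem 5.1 is a reduction from a theorem of Sherstov (2022).

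## 2 Problem formulation

Fix a context and a recommendation. Let $\mathcal H$ be a class of $\pm1$-valued classifiers, where $+1$ means acceptance. Throughout, $\mathcal H$ has finite VC dimension $V$, contains the constants and is closed under negation. *Linear classifiers* are the affine halfspaces of $\mathbb R^d$.

A record $Z=(v,T)$ consists of a post-action state and a return time $T\in\{1,\dots,\bar t\}\cup\{\infty\}$. A model path is $\vartheta=(h_1,\dots,h_{\bar t})\in\mathcal H^{\bar t}$. Failure means non-return or rejection:
$$\ell_\vartheta(v,T)=1-\tfrac12\sum_{t\le\bar t}(1+h_t(v))\,\mathbf 1\{T=t\}.\tag{1}$$
As in RAC's sharpness theorem, records lie in a finite set $\mathcal Z$. Paths that agree on its states are identified. No bound depends on $|\mathcal Z|$. We write $Pf=\mathbb E_Pf$. Constants $c,C>0$ are universal unless they carry subscripts.

**Assumption 2.1 (Cohorts).** Each cohort has a random response law $P\sim\Lambda$. The deployment cohort faces one path $\vartheta\sim\nu$, whose dependence on $P$ is unrestricted. Given $(P,\vartheta)$, its records are i.i.d. from $P$.

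By de Finetti's theorem, this holds whenever the records belong to an infinite sequence that is exchangeable given $\vartheta$. The terminal risk is $\mathbb E[P\ell_\vartheta]$. Under independence it equals $J_\otimes=\mathbb E_\nu[Q\ell_\vartheta]$, where $Q=\mathbb E_\Lambda P$.

**Data.** The logs contain $N$ independent groups with law $Q^{(k)}=\mathbb E_\Lambda P^{\otimes k}$. The model history is an independent sample of $n_d$ paths from $\nu$. RAC treats $k=1$.

**Definition 2.2 (Cohort endpoints).** Let $J_k^\uparrow$ be the supremum of $\mathbb E[P\ell_\vartheta]$ over all joint laws with $\mathbb EP^{\otimes k}=Q^{(k)}$ and $\vartheta\sim\nu$. Let $J_\infty^\uparrow$ be the supremum over couplings of $\Lambda$ and $\nu$. A statistic $U$ is a *valid certificate* at level $\delta$ over a class of instances $(\Lambda,\nu)$ if $\mathbb P\{U\ge J_\infty^\uparrow\}\ge1-\delta$ on each of them.

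An instance has *uniform returns* if, $\Lambda$-almost surely, $P(v,1)=\dots=P(v,\bar t)$ for every $v$. Non-return is unrestricted. Pairs identify this property, because $Q^{(2)}$ determines $\mathbb E(P(v,t)-P(v,t'))^2$.

## 3 Certifying with cohort labels

An *offset* is a function $\psi$ from paths to $[0,1]$. It plays the role of RAC's set of paths. Define
$$\Phi_\psi(P)=\max_\vartheta\{P\ell_\vartheta-\psi(\vartheta)\},\qquad J_\psi=\nu\psi+\Lambda\Phi_\psi .$$

**Proposition 3.1 (Hierarchy).** *We have*
$$J^\uparrow=J_1^\uparrow\ge J_2^\uparrow\ge\dots\ge J_\infty^\uparrow=\min_\psi J_\psi .$$
*For a set $S$ of paths and $\psi=\mathbf 1_{S^c}$, the value $J_\psi$ is at most RAC's set certificate $Q(B_S)+\nu(S^c)$. Here $B_S$ is the set of records failed by some path in $S$.*

The first step can already remove the whole gap. In RAC's multiplicity example, $m$ equally likely models fail $m$ disjoint, equally likely response types, so $J_\otimes=1/m$ and $J^\uparrow=1$. If two cohort members share a type with probability $\kappa$, Cauchy–Schwarz gives $J_2^\uparrow\le 1/m+\sqrt{\kappa-1/m}$.

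In general, define the within-cohort correlation
$$\rho=\sup_f\frac{\operatorname{Cov}(f(Z_1),f(Z_2))}{\operatorname{Var}f(Z_1)}=\sup_f\frac{\operatorname{Var}_\Lambda(Pf)}{\operatorname{Var}_Qf},$$
with $0/0=0$. It is a function of $Q^{(2)}$.

**Theorem 3.2 (An identified dependence budget).** *Consider linear classifiers with $d\ge2$.*

*(i) Every instance satisfies $J_2^\uparrow\le J_\otimes+C_d\,\bar t\,\rho^{1/(d+1)}$.*

*(ii) For every $\rho_0\in(0,1]$, some instance with $\bar t=1$ and $\rho\le\rho_0$ has $J_\infty^\uparrow\ge J_\otimes+c_d\,\rho_0^{1/(d+1)}$.*

Part (i) needs no margin or density assumption. In part (ii), the shock moves applicants across a thin random slab, and the future model places its boundary inside that slab.

## 4 The contract floor for grouped evidence

The value of larger groups is governed by
$$D_m=\max_{j\le m}\ \max_{h_1,\dots,h_j\in\mathcal H}\ \max_{v_1,\dots,v_j}\big|\det(h_a(v_b))_{a,b\le j}\big|^{1/j},\qquad \Gamma_m=D_m+\sum_{j\le m}\frac{D_j}{j}.$$
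The first quantity is the determinant bound of Lovász et al. (1986). Note that $1\le D_m\le\sqrt m$ and $\Gamma_m\le(2+\log m)D_m$.

**Theorem 4.1 (Cohort floor).** *Let $k,N\ge2$ and $M=\min\{k,\lceil\log N\rceil\}$. There are an offset $\psi$ and an instance with uniform returns and $\bar t\le CM^2$ with the following property. Every certificate that is valid at level $\delta$ over instances with uniform returns, even one that knows $\nu$, satisfies*
$$\mathbb P\Big\{U\ge J_\psi+\frac{c\,D_M}{\sqrt{kM}}\Big\}\ge\frac34-\delta$$
*on this instance. If $M=k$, then also $J_k^\uparrow\ge J_\psi+cD_k/k$.*

Since $J_\psi\ge J_\infty^\uparrow$, the same slack is unavoidable relative to the sharp endpoint. RAC's floor (its Proposition 4.7) vanishes as both samples grow. This floor stays above $cD_k/k$.

**Theorem 4.2 (A nearly matching contract).** *Either allow all response laws and set $L=\bar t$, or allow only laws with uniform returns and set $L=1$. Let $k\ge2$, let $M\in\{1,\dots,k\}$, and fix an offset $\psi$. There is a statistic $W:\mathcal Z^k\to[-e^{M/4},e^{M/4}]$ such that every allowed $P$ satisfies*
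$$|P^{\otimes k}W-\Phi_\psi(P)|\le\epsilon:=\frac{C\,L\,V\,\Gamma_M\log k}{\sqrt{kM}}.\tag{2}$$
*Consequently $J_k^\uparrow\le J_\infty^\uparrow+2\epsilon$. Moreover, let $\bar\psi$ and $\bar W$ be the averages over the two samples, and put*
$$U=\bar\psi+\bar W+\epsilon+\Delta,\qquad \Delta=\sqrt{\log(4/\delta)}\,\Big((2n_d)^{-1/2}+e^{M/4}(2/N)^{1/2}\Big).$$
*Then $J_\psi\le U\le J_\psi+2\epsilon+2\Delta$ with probability at least $1-\delta$.*

With $M$ as in Theorem 4.1 and fixed $\delta$, we have $\Delta=O(n_d^{-1/2}+N^{-1/4})$. Under uniform returns, the two theorems therefore agree within a factor $O(V\log^2k)$ once $n_d\ge k^2$ and $N\ge k^4$.

**Corollary 4.3 (Linear classifiers).** *For $d\ge2$, both $D_m$ and $\Gamma_m$ are of order $m^{1/2-1/(2d)}$, with constants depending on $d$. Hence the floor in Theorem 4.1 is of order $k^{-1/2}\min\{k,\log N\}^{-1/(2d)}$, and*
$$c_d\,k^{-\frac12-\frac1{2d}}\le\sup\,(J_k^\uparrow-J_\infty^\uparrow)\le C_d\,k^{-\frac12-\frac1{2d}}\log k .$$
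*The supremum is over all horizons and all instances with uniform returns.*

Substituting a group's empirical law into $\Phi_\psi$ gives worst-case bias of order $k^{-1/2}$. The corollary shows that this can be improved by a factor $k^{-1/(2d)}$, up to a logarithm, and no further. The improvement is expensive: gaining a factor $k^{-\alpha}$ requires $\log N\gtrsim k^{2d\alpha}$.

## 5 Bounded horizons

Theorem 4.1 lets the horizon grow. We now fix it and allow arbitrary return times, as RAC does.

**Theorem 5.1 (Bounded horizons).** *Let $\operatorname{gap}_k(d,\bar t)$ be the supremum of $J_k^\uparrow-J_\infty^\uparrow$ over instances with linear classifiers on $\mathbb R^d$ and horizon $\bar t$. Fix $\eta>0$.*

*(i) There is a horizon $\bar t=\bar t(\eta)$ such that, for all $d,k\ge2$,*
$$c_{d,\eta}\,k^{-\frac12-\frac1{2d}-\eta}\le\operatorname{gap}_k(d,\bar t)\le C_d\,\bar t\,k^{-\frac12-\frac1{2d}}\log k .$$
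*The upper bound holds for every horizon.*

*(ii) There is a dimension $d=d(\eta)$ such that $\operatorname{gap}_k(d,1)\ge c_\eta k^{-1/2-\eta}$ for all $k\ge2$.*

Even with a single model update, therefore, no exponent above $1/2$ holds in every dimension.

## 6 Related work

**Robust recourse.** Upadhyay et al. (2021) and Stępka et al. (2025) protect a prescribed action against model change. RAC introduced contracts for realized responses and the unpaired-data problem. Its sharpness theorem describes the first level of our hierarchy.

**Grouped samples.** For mixtures of coins, groups of size $k$ determine the mixing law to transport distance $\Theta(1/k)$ (Rabani et al., 2014; Li et al., 2015; Tian et al., 2017). Vinayak et al. (2019) obtain the rate $1/\sqrt{k\log N}$ in a range of larger $k$. These rates correspond to $D_M=1$ in Theorem 4.1. Our floor is larger by a factor $D_M$, although it uses only the convex functionals that arise from contracts. The multivariate guarantees of Li et al. (2015) depend on the linear dimension of the mixture, which is unrestricted here. Vandermeulen & Scott (2019) settle exact identification for finitely many components.

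**Discrepancy and factorization.** The exponent $1/2-1/(2d)$ is that of halfspace discrepancy (Alexander, 1990; Matoušek, 1995). It also governs private halfspace counting (Muthukrishnan & Nikolov, 2012). Goodrich & Ramos (1997) study geometric sampling under limited independence, a setting related to Theorem 3.2(i).

## 7 Conclusion and limitations

Cohort labels allow contracts below the worst-coupling risk without recording the environment. For linear classifiers, we determined the optimal exponent in the within-cohort correlation and, over long horizons, in the group size.

**Limitations.** (i) Cohort members must be exchangeable, and logged cohorts must have the deployment law $\Lambda$. (ii) A factor $\log k$ remains in Corollary 4.3. (iii) The exact exponent for a given dimension and a given fixed horizon remains open. (iv) The statistic $W$ comes from a minimax argument, and we give no efficient algorithm for it. Its offset must be fixed before calibration. (v) Theorem 3.2 is a population statement and does not address the estimation of $\rho$.

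## A Additional results

Unmarked vector norms are Euclidean.

**Lemma A.1 (Factorization).** *Let $\mathcal F$ be a finite class of real functions on a finite set $\mathcal Z$. Suppose that every $j\times j$ minor of $(f(z))_{f,z}$ has modulus at most $D_j^j$.*

*(i) For probability vectors $w$ and $\mu$, the singular values of $(\sqrt{w_f\mu_z}\,f(z))_{f,z}$ satisfy $\sigma_j\le eD_j/j$ and $\sum_{j>m}\sigma_j^2\le eD_m^2/m$.*

*(ii) Let $\gamma=30\Gamma_m$. For every law $Q$, one can write $f(z)=\langle b_f,\phi(z)\rangle+r_f(z)$ with $\|\phi(z)\|\le1$, $\|b_f\|\le\gamma$ and $Qr_f^2\le\gamma^2/m$ for all $f,z$. If $|\mathcal Z|\le m$, one can take $r_f=0$.*

**Lemma A.2 (Simulating a precise mean).** *Let $k\ge8$, $n=\lfloor k/4\rfloor$ and $1\le M\le k$. There is $\sigma\le C\sqrt{\log k/(kM)}$ with the following property. For all $\phi:\mathcal Z\to\mathbb R^p$ with $\|\phi(z)\|\le1$ and all measurable $G:\mathbb R^p\to[-1,1]$, some $W:\mathcal Z^{2n}\to[-e^{M/4},e^{M/4}]$ satisfies*
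$$|P^{\otimes2n}W-\mathbb E\,G(P\phi+\xi)|\le C/k\quad\text{for all }P,\qquad \xi\sim\mathcal N(0,\sigma^2I).$$

**Lemma A.3 (Well-conditioned halfspaces).** *For all $n\ge1$ and $d\ge2$, there are linear classifiers $h_1,\dots,h_n$ and a finitely supported law $\mu$ on $\mathbb R^d$ such that $\Sigma=(\mu(h_ih_j))_{i,j}\succeq c_dn^{-1/d}I$.*

## B Proofs

### B.1 Proofs of Lemmas A.1 to A.3

**Lemma A.1.** (i) Let $e_j$ denote the $j$th elementary symmetric polynomial. By Cauchy–Binet, $e_j(\sigma^2)$ is the sum of the squared $j\times j$ minors of the weighted matrix. Hence
$$\sigma_j^{2j}\le e_j(\sigma^2)\le D_j^{2j}e_j(w)e_j(\mu)\le D_j^{2j}/(j!)^2.$$
Summing over ordered tuples of distinct indices, one index at a time, gives $m!\,e_m(\sigma^2)\ge(\sum_{j>m}\sigma_j^2)^m$. Both claims now follow from $j!\ge(j/e)^j$.

(ii) Write $\Gamma=\Gamma_m$. For fully supported $w,\mu$, truncate the singular value decomposition at rank $m$ and assign $\sqrt{\sigma_j}$ to each factor. Removing the weights gives a factorization with
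$$\sum_f w_f\|b_f\|^2=\mu\|\phi\|^2\le e\Gamma,\qquad \sum_f w_f\,\mu r_f^2\le e\Gamma^2/m.\tag{3}$$

Give any factorization the cost $\|\phi(z)\|^2/\Gamma$ at $z$, and the cost $\|b_f\|^2/\Gamma+mQr_f^2/\Gamma^2$ at $f$. Two factorizations can be mixed by concatenating their vectors with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$. This averages the squared norms and the residuals. The set of vectors dominating some cost vector is therefore convex.

Take nonnegative weights $(\alpha_z),(\beta_f)$ of total mass one. Choose fully supported $\mu\ge(\alpha+Q)/3$ and $w\ge\beta/2$. By (3), the weighted cost is at most $3e+2e+6e<30$. By separation, some factorization has every cost below $30$. Divide $\phi$ by $\sqrt{30\Gamma}$ and multiply each $b_f$ by the same number. If $|\mathcal Z|\le m$, the truncation is exact, and the argument applies within exact factorizations. ∎

**Lemma A.2.** Put $\kappa=n/8$, $B=\kappa\sqrt{M/k}$, $s=B/(4\sqrt{\log k})$ and $\sigma=1/(2s)$. Let $\varphi$ be the $\mathcal N(0,s^2I)$ density, and set
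$$\Psi_P(u)=\sqrt{\varphi(u)}\,e^{i\langle u,P\phi\rangle}.$$
With the unitary Fourier transform, $|\widehat\Psi_P|^2$ is the density of $P\phi+\xi$.

Let $g_u(z)$ be $\langle u,\phi(z)\rangle$ clipped to $[-B,B]$, and let $K\sim\text{Poisson}(\kappa)$. For $z,z'\in\mathcal Z^n$, define
$$\Psi_z(u)=\sqrt{\varphi(u)}\;\mathbb E_K\Big[\mathbf 1\{K\le n\}\prod_{j\le K}\Big(1+\frac{ig_u(z_j)}\kappa\Big)\Big],\qquad W(z,z')=\operatorname{Re}\int G\,\widehat\Psi_z\overline{\widehat\Psi_{z'}}.$$
Plancherel's theorem gives $|W|\le\max_z\|\Psi_z\|_2^2\le(1+M/k)^n\le e^{M/4}$. By independence, $P^{\otimes2n}W=\int G|\widehat{\Psi'}|^2$, where $\Psi'=\mathbb E_{z\sim P^{\otimes n}}\Psi_z$.

We compare $\Psi'$ with $\Psi_P$. We have $\mathbb E(1+iPg_u/\kappa)^K=e^{iPg_u}$, and restricting to $K\le n$ changes this by at most
$$\mathbb E[2^{K/2};K>n]\le\exp\{-n+\kappa(\sqrt2e-1)\}\le e^{-n/2}.$$
By Jensen's inequality, clipping contributes a squared $L_2$ error of at most
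$$\max_z\int\varphi(u)\,(|\langle u,\phi(z)\rangle|-B)_+^2\,du\le4s^2e^{-B^2/(2s^2)}\le4k^{-6}.$$
Thus $\|\Psi'-\Psi_P\|_2\le C/k$. Plancherel and Cauchy–Schwarz give $\big\||\widehat{\Psi'}|^2-|\widehat\Psi_P|^2\big\|_1\le C/k$. ∎

**Lemma A.3.** We use the distance-matrix estimate behind the results of Alexander (1990) and Ball (1992). Choose $p_1,\dots,p_n$ in the unit ball from a cubic lattice of spacing $\lambda=c_dn^{-1/d}\le1$. Let $u$ be uniform on the sphere and, independently, $b$ uniform on $[-2,2]$. Put $a_i=\operatorname{sign}(\langle u,p_i\rangle-b)$. Then $\Sigma_{ij}:=\mathbb Ea_ia_j=1-\kappa_d\|p_i-p_j\|$ for a constant $\kappa_d>0$.

For $x\perp\mathbf 1$, the identity $\sqrt\pi\,r=\int_0^\infty(1-e^{-s^2r^2})s^{-2}ds$ gives
$$x^\top\Sigma x=\frac{\kappa_d}{\sqrt\pi}\int_0^\infty\sum_{i,j}x_ix_je^{-s^2\|p_i-p_j\|^2}\,\frac{ds}{s^2}\ge c_d\lambda\|x\|^2.$$
Indeed, the Gaussian kernel matrix is positive semidefinite, and for $s\ge C_d/\lambda$ its off-diagonal row sums are at most $1/2$.

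For general $x=x_0+\alpha\mathbf 1$ with $x_0\perp\mathbf 1$, write $\|x\|_\Sigma^2=x^\top\Sigma x$. All signs agree with probability at least $1/2$, so $|\alpha|n\le\sqrt2\|x\|_\Sigma$. Hence $\|x_0\|_\Sigma\le\|x\|_\Sigma+|\alpha|n\le3\|x\|_\Sigma$, and $\|x\|^2\le C_d\lambda^{-1}\|x\|_\Sigma^2$.

Finally, $a_i=\operatorname{sign}(u_1)h_i(v)$ for a linear classifier $h_i$ of $v=(u_2,\dots,u_d,b)/u_1$. The common sign cancels in $\Sigma$. Keep one point per sign pattern to obtain $\mu$. ∎

### B.2 Proofs of Proposition 3.1 and Theorem 3.2

**Proposition 3.1.** Every cohort model induces a coupling of $Z$ and $\vartheta$, and every such coupling arises by taking $P=\delta_Z$. Thus $J_1^\uparrow=J^\uparrow$. Increasing $k$ adds constraints, which gives the inequalities.

Kantorovich duality gives the last equality for real-valued $\psi$. Replacing $\psi$ by $\vartheta\mapsto\max_P\{P\ell_\vartheta-\Phi_\psi(P)\}$ does not increase $J_\psi$. The new function has oscillation at most one and can be shifted into $[0,1]$. For $\psi=\mathbf 1_{S^c}$, we have $\Phi_\psi(P)\le P(B_S)$. ∎

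**Theorem 3.2(i).** By (1), any two response laws satisfy
$$|(P-R)\ell_\vartheta|\le\sum_{t\le\bar t}\max_h\big|(P-R)(h(v)\mathbf 1\{T=t\})\big|.\tag{4}$$
Fix any cohort law compatible with $Q^{(2)}$. Summing variances over coordinates shows that
$$\mathbb E\|(P-Q)g\|\le\sqrt\rho\quad\text{whenever }\|g(z)\|\le1\text{ for all }z.\tag{5}$$

The partition theorem (Matoušek, 1992) divides any set of $n'\ge2m$ points of $\mathbb R^d$ into at most $m$ classes of size at most $4n'/m$. Each hyperplane strictly separates points within at most $C_dm^{1-1/d}$ of these classes.

Represent each labeling of the states by a hyperplane that avoids them. For large $n$, replace each state $v$ of positive mass by $\lceil nQ(v)\rceil$ copies, close enough to preserve these labelings. Apply the partition theorem to the copies, and let $I$ be the class of a uniformly chosen copy of $v$. Each class has $Q$-probability at most $C/m$. Each $h$ is constant on every class outside a set $K_h$ of size at most $C_dm^{1-1/d}$.

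Choose a point $v_i$ in each class. Lemma A.1(ii) gives $h(v_i)=\langle b_h,\phi(i)\rangle$ with $\|\phi(i)\|\le1$ and $\|b_h\|\le30\Gamma_m$. Put $\bar\phi(v)=\mathbb E[\phi(I)\mid v]$ and $\pi(v)=(\mathbb P\{I=i\mid v\})_i$. Both have norm at most one, and
$$|h(v)-\langle b_h,\bar\phi(v)\rangle|\le2\langle\mathbf 1_{K_h},\pi(v)\rangle.$$
Therefore $|(P-Q)(h\mathbf 1\{T=t\})|$ is at most
$$30\Gamma_m\|(P-Q)(\bar\phi\,\mathbf 1\{T=t\})\|+2|K_h|^{1/2}\|(P-Q)\pi\|+C|K_h|/m .$$
Section B.5 shows, independently of this proof, that $\Gamma_m\le C_dm^{1/2-1/(2d)}$. By (4) and (5),
$$J_2^\uparrow-J_\otimes\le C_d\bar t\,\big(m^{1/2-1/(2d)}\sqrt\rho+m^{-1/d}\big).$$
Take $m=\lceil\rho^{-d/(d+1)}\rceil$, or let $m\to\infty$ if $\rho=0$. ∎

**Theorem 3.2(ii).** We use ridge functions with vanishing moments, as in Candès (1999). Choose a smooth $\chi$ supported in $[-1,1]$ with $|\chi|\le1$, $\int_0^1\chi>0$ and $\widehat\chi(\xi)=O(|\xi|^d)$ at zero. A multiple of the $d$th derivative of a suitable bump function has these properties.

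Let $Q$ be uniform on $[0,1]^{d-1}\times[-1,d+1]$, and write $v=(v',v_d)$. Draw $(a,b)$ uniformly from $[0,1]^{d-1}\times[0,1]$ and an independent uniform sign $s$. Put $y(v)=v_d-\langle a,v'\rangle-b$. For $w\in(0,1]$, let
$$dP=(1+s\chi(y/w))\,dQ .$$
Everyone returns at time one, and the model rejects when $sy>0$. Integration in $v_d$ shows that $P$ is a probability law. Its mean is $Q$, we have $J_\otimes=1/2$, and the risk is $\frac12+\frac w{d+2}\int_0^1\chi$.

To bound $\rho$, take $f$ with $Qf=0$ and extend it by zero outside the box. Let $R(a,b)=\int f(v)\chi(y(v)/w)\,dv$. Its Fourier transform in $b$ has modulus proportional to $w|\widehat\chi(w\xi)||\widehat f(-\xi a,\xi)|$. Apply Plancherel and substitute $\zeta=-\xi a$:
$$\operatorname{Var}(Pf)\le\int_{\mathbb R^d}R^2\le C_d\int\frac{w^2|\widehat\chi(w\xi)|^2}{|\xi|^{d-1}}\,|\widehat f(\zeta,\xi)|^2\,d\zeta\,d\xi\le C_dw^{d+1}Qf^2.$$
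The last step uses the boundedness of $|\widehat\chi(\xi)|^2/|\xi|^{d-1}$. Choose $w=c_d\rho_0^{1/(d+1)}$.

To make the instance finite, round the model's parameters to a grid fine enough to retain half of the excess risk. Then replace each state by a representative of its sign pattern under these models. The replacement preserves risks and cannot increase $\rho$. ∎

### B.3 Proof of Theorem 4.1

Write $D=D_M$. Choose $m\le M$ and an $m\times m$ matrix $A=(h_i(v_j))$ with $|\det A|=D^m$. For a path, call $g_j=\bar t^{-1}\sum_th_t(v_j)$, $j\le m$, its *profile*.

Steps 1–3 construct paths with profiles $g^{(i)}$ and two laws $\lambda,\lambda'$ on $[-1,1]^m$. The laws have equal moments through degree $M$ and satisfy
$$\lambda'F-\lambda F\ge\frac{cmD}M,\qquad F(x)=\max_i|\langle g^{(i)},x\rangle|.\tag{6}$$
We may assume that $m$ exceeds a large universal constant. Otherwise $D\le\sqrt m$ is bounded, and we instead use $m=\bar t=1$ and $F(x)=|x|$. In that case (6) follows by duality from Bernstein's theorem that $|x|$ has uniform distance at least $c/M$ from polynomials of degree $M$ on $[-1,1]$.

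*Step 1: many nearly orthogonal profiles.* Lemma A.1(i) with uniform weights gives $\sigma_j(A)\le emD/j$. For $p=\lceil m/2\rceil$,
$$D^m\le\sigma_p^{m-p+1}\prod_{j<p}\frac{emD}j\le\sigma_p^{m-p+1}D^{p-1}e^{3m/2}.$$
Thus $\sigma_p\ge a:=e^{-3}D$. Let $\Pi$ project onto the top $p$ right singular vectors.

A uniform $x\in\{\pm1\}^m$ has $\mathbb E\|\Pi x\|^2\ge m/2$ and $\|\Pi x\|^2\le m$. Hence $\|\Pi x\|^2\ge m/4$ with probability at least $1/3$. For a fixed sign vector $x'$, Hoeffding's inequality gives $\mathbb P\{|\langle\Pi x',x\rangle|>m/8\}\le2e^{-m/128}$. Greedy selection therefore produces at least $e^{m/128}/6$ sign vectors $x^{(i)}$ with
$$\|\Pi x^{(i)}\|^2\ge m/4,\qquad|\langle\Pi x^{(i)},x^{(j)}\rangle|\le m/8\quad(i\ne j).$$

We can write $\Pi x^{(i)}=A^\top\beta$ with $\|\beta\|_1\le\sqrt m\|\beta\|\le m/a$. So $(a/m)\Pi x^{(i)}$ is a convex combination of the rows of $A$ and their negatives. Following Maurey's argument, average $\bar t$ independent draws from this combination. The mean squared error is at most $m/\bar t$.

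Take $\bar t=\lceil(32m/a)^2\rceil\le CM^2$. Some path then has profile $g^{(i)}$ within distance $a/(32\sqrt m)$ of $(a/m)\Pi x^{(i)}$. Consequently
$$\langle g^{(i)},x^{(i)}\rangle\ge7a/32,\qquad|\langle g^{(i)},x^{(j)}\rangle|\le5a/32\quad(i\ne j).\tag{7}$$

*Step 2: matching low moments.* Let $r=\lfloor c_0m\rfloor\ge1$, with $c_0$ so small that $\binom{m+r}r<e^{m/128}/6$. There are then more points $x^{(i)}$ than monomials of degree at most $r$. Hence some signed measure $\omega$ on these points, of norm one, annihilates all such monomials. Its positive and negative parts each have mass $1/2$. Define $F$ using only the indices where $\omega$ is positive. By (7), $\int F\,d\omega\ge a/32$.

*Step 3: matching the remaining moments.* We claim that $|t|$ has uniform distance at least $r/(8eM)$ from the span of $t^{r+1},\dots,t^M$ on $[-1,1]$. Suppose that a member $tq(t)$ of this span has error $\varepsilon$.

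By V. Markov's coefficient inequality (Natanson, 1964), the coefficient of $t^j$ in a polynomial $q$ of degree at most $M$ has modulus at most $M^j\|q\|_\infty/j!$. For $|t|\le t_0:=r/(4eM)$, this gives
$$|q(t)|\le\|q\|_\infty\sum_{j\ge r}4^{-j}\le\|q\|_\infty/3.$$
So $|q|$ attains its maximum where $|t|\ge t_0$, and $\|q\|_\infty\le1+\varepsilon/t_0$. It follows that $1-\varepsilon/t_0\le q(t_0)\le(1+\varepsilon/t_0)/3$. Hence $\varepsilon\ge t_0/2$, as claimed.

By Hahn–Banach, some signed measure $\tau$ on $[-1,1]$ of norm one annihilates $t^{r+1},\dots,t^M$ and has $\int|t|\,d\tau\ge r/(8eM)$. Push $\tau\otimes\omega$ forward under $(t,x)\mapsto tx$. The result annihilates monomials of degree at most $r$ because of $\omega$, and those of degree $r+1,\dots,M$ because of $\tau$. Since $F(tx)=|t|F(x)$, its integral of $F$ is at least $ar/(256eM)$. Normalizing its positive and negative parts gives $\lambda'$ and $\lambda$ satisfying (6).

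*Step 4: the recourse instances.* For $x\in[-1,1]^m$, define $P_x$ as follows. With probability $(1+x_j)/(2m)$, the applicant returns in state $v_j$ at a uniform time. The remaining mass goes to one non-returning record. A path with profile $g$ has
$$P_x\ell_\vartheta=1-\frac1{4m}\sum_j(1+x_j)(1+g_j).$$
Set $\psi=\frac14-\frac1{4m}\sum_jg_j$ on the paths defining $F$ and on their negations. Set $\psi=1$ elsewhere. Then
$$\Phi_\psi(P_x)=\frac12-\frac1{4m}\sum_jx_j+\frac{F(x)}{4m}.$$

Put $\zeta=\sqrt{M/k}/20$. Let $\Lambda$ and $\Lambda'$ be the laws of $P_{\zeta x}$ under $\lambda$ and $\lambda'$. Under $\Lambda'$, choose $\vartheta$ to attain the maximum in $\Phi_\psi(P)$, and let $\nu$ be its law. The first moments of $\lambda$ and $\lambda'$ agree, so by (6) this coupling has risk
$$\nu\psi+\Lambda'\Phi_\psi\ge\nu\psi+\Lambda\Phi_\psi+\frac{cD}{\sqrt{kM}}.\tag{8}$$
The instance in the theorem is $(\Lambda,\nu)$.

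*Step 5: the logs cannot separate the instances.* If $M=k$, the two group laws coincide, and (8) gives the claim about $J_k^\uparrow$.

Otherwise $N\le e^M$. Write $dP_{\zeta x}/dP_0=1+y_x$. The function $y_x$ is linear in $x$, has $P_0$-mean zero, and satisfies $|y_x|\le\zeta$. The difference of the two group densities is
$$\sum_{S\subseteq[k]}\int\prod_{i\in S}y_x(z_i)\,d(\lambda'-\lambda)(x).$$
Terms with $|S|\le M$ vanish. The others are orthogonal in $L_2(P_0^{\otimes k})$ and have norm at most $2\zeta^{|S|}$. Therefore
$$\mathrm{TV}^2\le\sum_{j>M}\binom kj\zeta^{2j}\le\sum_{j>M}e^{-4j}\le e^{-4M}/16 .$$

In both cases, the laws of the $N$ groups are within total variation $1/4$. The model histories have the same law. Under $\Lambda'$, a valid $U$ is at least the left side of (8) with probability at least $1-\delta$. Under $\Lambda$, the same event has probability at least $3/4-\delta$. ∎

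### B.4 Proof of Theorem 4.2

If $k<8$ or $L>k$, take $W=0$. Otherwise let $n=\lfloor k/4\rfloor$.

In the general case, let $\mathcal F$ consist of the functions $h(v)\mathbf 1\{T=t\}$ with $t\le\bar t$. Under uniform returns, use $h(v)\mathbf 1\{T<\infty\}$. A nonzero minor of either class is, up to sign, a product of minors of $\mathcal H$, so Lemma A.1 applies. By (4), $\Phi_\psi$ is $L$-Lipschitz on allowed laws for the distance $\max_{f\in\mathcal F}|Pf-Rf|$.

The statistics bounded by $e^{M/4}$ form a compact convex set. The error $\mathbb E_\Lambda|P^{\otimes k}W-\Phi_\psi(P)|$ is continuous, convex in $W$ and linear in $\Lambda$. By the minimax theorem, it suffices to make this error at most $\epsilon$ for each fixed prior $\Lambda$ on allowed laws. We split the group into blocks of sizes $n$, $n$ and $2n$.

*Step 1: reducing the class.* Choose one classifier for each labeling of the first block. This maps each $f\in\mathcal F$ to a representative $f^\circ$ in a class $\mathcal F_0$ of size at most $L(n+1)^V$. By the ε-net theorem for disagreement sets (Haussler & Welzl, 1987),
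$$\mathbb E\max_fP|f-f^\circ|\le CV\log k/k.\tag{9}$$
Condition on the first block in what follows.

*Step 2: controlling the residuals.* Call the second block $Z_1,\dots,Z_n$. Let $Q_j$ be the law of $Z_j$ given all earlier records, under the prior $\Lambda$. Apply Lemma A.1(ii) with $Q_j$ and $m=M$ to obtain $\phi_j$, $b_{f,j}$ and $r_{f,j}$, with $\gamma=30\Gamma_M$.

Fix $f$ and put $X_j=r_{f,j}(Z_j)/(2\gamma)\in[-1,1]$. Write $\mathbb E_j$ for expectation given the earlier records *and* $P$. Define
$$A=\sum_jX_j^2,\qquad A'=\sum_j\mathbb E_jX_j^2,\qquad S_f=\sum_j(X_j-\mathbb E_jX_j).$$
Given the earlier records alone, $X_j^2$ has mean at most $1/(4M)$. Successive conditioning gives
$$\mathbb Ee^{A}\le e^{n/(2M)},\qquad\mathbb Ee^{A'/2-A}\le1,\qquad\mathbb Ee^{sS_f-s^2A'}\le1\quad(|s|\le1).$$
These use, respectively, $e^x\le1+2x$ on $[0,1]$, $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$.

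Cauchy–Schwarz applied to the first two bounds gives $\mathbb Ee^{A'/4}\le e^{n/(4M)}$. Take $s=\frac12\sqrt{M/k}$. The third bound, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb Ee^{\pm sS_f/2}\le(\mathbb Ee^{s^2A'})^{1/2}\le e^{1/32}.$$
Hence
$$\mathbb E\max_{f\in\mathcal F_0}|S_f|\le(2/s)\log(3|\mathcal F_0|)\le C\sqrt{k/M}\;V\log k.\tag{10}$$

*Step 3: the statistic.* Concatenate $\phi=n^{-1/2}(\phi_j)_j$ and $b_f=n^{-1/2}(b_{f,j})_j$, so that $\|\phi\|\le1$ and $\|b_f\|\le\gamma$. Define
$$E_f(y)=\langle b_f,y\rangle+\frac1n\sum_jr_{f,j}(Z_j).$$
With $\xi$ as in Lemma A.2,
$$E_f(P\phi+\xi)-Pf=\langle b_f,\xi\rangle+2\gamma S_f/n.$$
The Gaussian term has expected maximum modulus at most $\gamma\sigma\sqrt{2\log(2|\mathcal F_0|)}$ over $\mathcal F_0$. Averaging over the first block and using (9) and (10), we obtain
$$\mathbb E\max_{f\in\mathcal F}|E_{f^\circ}(P\phi+\xi)-Pf|\le\frac{C\gamma V\log k}{\sqrt{kM}}.\tag{11}$$

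Let $G(y)$ be the value
$$\inf_{R\text{ allowed}}\Big\{\Phi_\psi(R)+L\max_{f\in\mathcal F}|Rf-E_{f^\circ}(y)|\Big\},$$
clipped to $[-1,1]$. The Lipschitz property gives $|G(y)-\Phi_\psi(P)|\le L\max_f|Pf-E_{f^\circ}(y)|$. For each value of the first two blocks, apply Lemma A.2 to $(\phi,G)$ on the last block. The resulting $W$ has average error at most $\epsilon$ by (11). This proves (2).

*Consequences.* Suppose that $\Lambda'$ has the same group law as $\Lambda$. It has uniform returns whenever $\Lambda$ does, so (2) gives $\Lambda'\Phi_\psi\le\Lambda\Phi_\psi+2\epsilon$ for every $\psi$. Proposition 3.1 then yields $J_k^\uparrow\le J_\infty^\uparrow+2\epsilon$. The claim about $U$ follows from (2) and Hoeffding's two-sided inequality at level $\delta/2$ for each sample. ∎

### B.5 Proof of Corollary 4.3

For $d\ge2$, any $j$ points of $\mathbb R^d$ have a $\pm1$ coloring whose sum over every halfspace has modulus at most $C_dj^{1/2-1/(2d)}$ (Matoušek, 1995). Every $j\times j$ matrix $A$ satisfies $|\det A|^{1/j}\le2\operatorname{herdisc}(A)$ (Lovász et al., 1986). Here $\operatorname{herdisc}(A)$ is the maximum, over sets $S$ of columns, of $\min_{x\in\{\pm1\}^S}\|A_Sx\|_\infty$. Thus $D_m\le C_dm^{1/2-1/(2d)}$, and summation gives the same bound for $\Gamma_m$.

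Conversely, take the classifiers of Lemma A.3 with $n=m$, and draw $v_1,\dots,v_m$ independently from $\mu$. Cauchy–Binet gives
$$\mathbb E\det(h_i(v_j))^2=m!\det\Sigma\ge(c_dm^{1-1/d})^m.$$
So $D_m\ge c_dm^{1/2-1/(2d)}$. Substitute these estimates into Theorems 4.1 and 4.2, taking $M=k$ for the identification gap. ∎

### B.6 Proof of Theorem 5.1

The upper bound is Theorem 4.2 with $L=\bar t$ and $M=k$.

For the lower bound we use Theorem 1.1 of Sherstov (2022). For each $\beta>0$, it gives a constant $w$ and, for every $n$, a width-$w$ DNF formula $F:\{\pm1\}^n\to\{0,1\}$ whose pointwise approximation within $1/3$ requires degree $\Omega(n^{1-\beta})$. Choose $\beta=\eta/(1+\eta)$ and $n=\lceil C_\eta k^{1+\eta}\rceil$, so that this degree exceeds $2k$. By duality, there are laws $\lambda,\lambda'$ on $\{\pm1\}^n$ with equal moments through degree $2k$ and $\lambda'F-\lambda F\ge2/3$. Repeat literals so that every term has exactly $w$ of them.

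Take $\mathbf h=(h_1,\dots,h_n)$, $\mu$ and $\Sigma$ from Lemma A.3. Put
$$\varepsilon=\sqrt{\lambda_{\min}(\Sigma)/n},\qquad y_x(v)=\varepsilon\,\mathbf h(v)^\top\Sigma^{-1}x .$$
Then $c_dn^{-1/2-1/(2d)}\le\varepsilon\le1$, $\mu y_x^2\le1$ and $\mu(y_xh_i)=\varepsilon x_i$. Index $\bar t=2w$ return times by $(j,s)\in[w]\times\{\pm1\}$, and define
$$P_x(v,(j,s))=\frac{\mu(v)}{4w}\Big[(1+sy_x(v))^2+1-\mu y_x^2\Big].$$
These numbers are nonnegative, sum to one, and are quadratic in $x$. The cohort laws $\Lambda,\Lambda'$ induced by $\lambda,\lambda'$ therefore have the same $Q^{(k)}$.

To the term $\bigwedge_j\{x_{i_j}=a_j\}$, assign the path that uses $-sa_jh_{i_j}$ at time $(j,s)$. Its risk under $P_x$ is
$$\frac12+\frac\varepsilon{2w}\sum_ja_jx_{i_j}.$$
Give these paths the offset $\frac12+\frac\varepsilon2-\frac\varepsilon w$. Give the always-accepting path offset zero, and all other paths offset one. Then $\Phi_\psi(P_x)=\varepsilon F(x)/w$.

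Let $\nu$ be the law of a maximizing path under $\Lambda'$. As in (8), the instance $(\Lambda,\nu)$ satisfies
$$J_k^\uparrow-J_\infty^\uparrow\ge\Lambda'\Phi_\psi-\Lambda\Phi_\psi\ge\frac{2\varepsilon}{3w}\ge c_{d,\eta}\,k^{-\frac12-\frac1{2d}-\eta}.$$
This proves (i).

For (ii), run the construction with $\eta/2$ and $d\ge\max\{2,1/\eta\}$. Replace the record $(v,(j,s))$ by a state in $\mathbb R^{w(d+1)}$ whose $j$th block is $s(1,v)$ and whose other blocks vanish. Let everyone return at time one. Represent each $h_i$ by an affine score that is nonzero on the support of $\mu$. Each term's path then becomes a single linear classifier with the same losses, so the same bound holds. ∎
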